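# The volume of the set of efficient weights of a pairwise comparison matrix.

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inconsistent pairwise comparison matrix has infinitely many non-proportional efficient weight vectors. We ask how much choice the requirement of efficiency leaves, and measure it by the volume $V$ of the efficient set in logarithmic coordinates.

For every positive reciprocal matrix of order $N\ge 3$, we determine the radius $\rho=V^{1/(N-1)}$ up to constant factors which depend neither on the matrix nor on $N$. It is comparable to a moment of the logarithm of the product of the judgments along a random Hamiltonian cycle, and to the value of an assignment problem with one entropy constraint. For an inconsistent matrix, it is also comparable to the distance from a typical efficient vector to the logarithmic least absolute values solution.

Hence $\rho$ can be approximated within a constant factor in polynomial time. We show that approximating it within a factor sufficiently close to one is NP-hard.

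**Keywords:** Analytic Hierarchy Process, Vector Optimization, Efficient set, Volume, Hamiltonian cycles.

## 1 Introduction

In the Analytic Hierarchy Process, [19], the preferences over $N\ge3$ alternatives are recorded in a *positive reciprocal* matrix $A=(a_{ij})$, that is, $a_{ji}=1/a_{ij}>0$. One looks for positive weights with $x_i/x_j\approx a_{ij}$, and calls $A$ *consistent* if equality can be attained for all pairs. Blanquero, Carrizosa and Conde, [3], proposed to accept only those weights which are efficient for the problem

$$\min_{x\in\mathbb R^N_{++}}\left(\left|\frac{x_i}{x_j}-a_{ij}\right|\right)_{i\ne j},\tag{X}$$

so that no discrepancy can be reduced without increasing another. They characterized efficiency by the strong connectedness of a digraph, and showed that the efficient set is connected and becomes, after taking logarithms, the efficient set of a piecewise linear convex problem.

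Much of the later work decides whether particular vectors are efficient, see e.g. [4, 5]. As for the whole set, Furtado and Johnson write it as a union of convex pieces indexed by Hamiltonian cycles, [10], and derive the exact range of each ratio $x_i/x_j$ and conditions for rank reversals, see [11, 12]. For $N=4$, Szádoczki and Bozóki describe it as a union of three tetrahedra, [20]. The same strongly connected digraphs label the bounded regions of deformed graphical arrangements, [14].

These descriptions do not say how large the efficient set is, and, as far as we know, its volume has not been estimated. The difficulty is that there may be $(N-1)!/2$ pieces, and a single point may lie in $(N-1)!/2^N$ of them, this being the mean number of Hamiltonian cycles of a random tournament. Comparing the union with its largest piece and with the sum of its pieces determines the $(N-1)$-th root $\rho$ of the volume only up to a factor of order $N$.

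Our aim is to remove this dependence on $N$. In Section 2 we prove that adding the volumes of the pieces gives $\rho$ up to an absolute constant (Theorem 7). In Section 3 we show that a convex program does the same (Theorem 13), and that $\rho$ is the scale on which typical efficient vectors differ (Theorem 15). Section 4 shows that a constant factor is unavoidable in the first estimate and, unless P = NP, in any estimate computable in polynomial time. Section 5 contains examples. Our constants are large and have not been optimized; for small $N$ the elementary bounds of Lemma 2 are better.

## 2 The volume and the Hamiltonian cycles

Throughout, logarithms are natural, $t^+=\max\{t,0\}$, and

$$d=N-1,\qquad b_{ij}=\log a_{ji}=-b_{ji}.$$

For $y\in\mathbb R^N$, let $G(y)$ be the digraph on $\{1,\dots,N\}$ in which, for $i\neq j$,

$$(i,j)\text{ is an arc}\quad\text{iff}\quad y_j-y_i\le b_{ij}.$$

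It helps to regard $y_i$ as the height of vertex $i$: one can move from $i$ to $j$ provided that the climb does not exceed $b_{ij}$. By [3, Corollary 10], $x$ is efficient for (X) iff $G(\log x)$ is strongly connected.

Proportional weights are identified, so $y$ is taken modulo the constant vectors. Volumes are computed in the coordinates $y_i-y_N$, $i<N$. The differences of $y$ along the edges of any spanning tree give the same volumes, the change of variables being unimodular.

**Definition 1** *Let $\mathcal E(A)$ be the set of those $y$ for which $G(y)$ is strongly connected. Its volume and its radius are*

$$V(A)=\operatorname{vol}\mathcal E(A),\qquad \rho(A)=V(A)^{1/d}.$$

We omit $A$ when no confusion is possible. For a matrix $W=(w_{ij})$ and a set or sequence $H$ of arcs, write $W(H)=\sum_{(i,j)\in H}w_{ij}$. With each of the $d!$ directed Hamiltonian cycles $H$ on $\{1,\dots,N\}$ associate the set

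$$\Delta_H=\{y:\ y_j-y_i\le b_{ij}\ \text{ for all }(i,j)\in H\}.$$

The digraph $G(y)$ is strongly connected iff it contains a Hamiltonian cycle. For tournaments this is Camion's theorem, [6]; for the digraphs $G(y)$ see [10] and [12, Theorem 2]. Thus

$$\mathcal E(A)=\bigcup_H\Delta_H.\tag{1}$$

Let $c(y)$ be the number of Hamiltonian cycles of $G(y)$, and define

$$h(A)=\max_H b(H),\qquad \nu(A)=\left(\frac1{d!}\sum_H\big(b(H)^+\big)^d\right)^{1/d}.$$

Reversing $H$ changes the sign of $b(H)$. Hence $\nu^d$ is half the mean of $|b(H)|^d$, and $\nu$ is a seminorm as a function of $b$.

**Lemma 2** *One has $\nu^d=\int_{\mathcal E(A)}c(y)\,dy$, and*

$$\rho\le\nu\le h\le\frac N2\,\rho .$$

Proof

The slacks $b_{ij}-y_j+y_i$, $(i,j)\in H$, add up to $b(H)$, and any $d$ of them may be used as coordinates. The set $\Delta_H$ is defined by their nonnegativity, so

$$\operatorname{vol}\Delta_H=\big(b(H)^+\big)^d/d!.\tag{2}$$

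Summing over $H$ gives the integral formula, and then $\rho\le\nu$ by (1). The inequality $\nu\le h$ is clear. Finally, $V\ge h^d/d!$ by (2), and $(d!)^{1/d}\le N/2$. □

**Corollary 3** *If $N\le4$, then $\rho=\nu$.*

Proof

For almost every $y$, $G(y)$ is a tournament. Given two distinct directed Hamiltonian cycles on three or four vertices, one contains the reverse of an arc of the other. Hence $c(y)\le1$ almost everywhere. □

To bound $V$ from below for large $N$ we will construct many subsets of $\mathcal E(A)$ which overlap very little. In each of them some vertices form a cycle, and the others are attached to it by the following observation.

**Lemma 4** *Suppose that $G(y)$ contains a cycle through the vertices $u$ and $v$, and that, for each $i$ outside the cycle, $y_i$ lies between $y_u+b_{ui}$ and $y_v+b_{vi}$. Then $y\in\mathcal E(A)$.*

Proof

If $y_u+b_{ui}\le y_i\le y_v+b_{vi}$, then $(v,i)$ and $(i,u)$ are arcs. In the other case $(u,i)$ and $(i,v)$ are arcs. □

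The intervals in Lemma 4 may be short for some positions of the cycle. To control the product of their lengths we use the inequality of Korkin and Zolotarev, see e.g. [1]: a real polynomial $f$ of degree $m$ and leading coefficient $\alpha$ satisfies

$$\int_0^1|f(\theta)|\,d\theta\ge|\alpha|\,4^{-m}.\tag{3}$$

Next we choose the origin. Let $y^*$ be an optimal solution of the logarithmic least absolute values problem, [7],

$$\min_y\ \sum_{i<j}|b_{ij}-y_j+y_i|.\tag{4}$$

This is the scalarization used in the proof of [3, Theorem 9], with equal multipliers. Replacing $b_{ij}$ by $b_{ij}-y_j^*+y_i^*$ translates $\mathcal E(A)$ by $-y^*$ and changes no sum along a cycle. We may therefore assume that $0$ solves (4), and we then call $b$ *centred*. In that case the subgradient optimality condition provides a skew-symmetric matrix $g$ with

$$|g_{ij}|\le1,\qquad g_{ij}=\operatorname{sign}b_{ij}\ \text{ if }b_{ij}\ne0,\qquad \sum_jg_{ij}=0\ \text{ for all }i.\tag{5}$$

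Let $D=\{(i,j):i\ne j,\ b_{ij}\ge0\}$. An arc of $D$ belongs to $G(y)$ whenever it descends. By (5), $D$ behaves like a regular tournament. Such tournaments are known to be highly connected, e.g. [21], and we need a counting version of this fact.

**Lemma 5** *Let $b$ be centred and $N\ge400$. Let $F$ be a set of at most $N/10$ vertices, and $u,v\in F$. Then there are at least $N^2/64$ ordered pairs $(p,q)$ of distinct vertices outside $F$ with $(u,p),(p,q),(q,v)\in D$.*

Proof

By (5), for $i\neq j$ the indicator of $(i,j)\in D$ is at least $(1+g_{ij})/2$. Hence all indegrees and outdegrees of $D$ are at least $(N-1)/2$, and each of the sets

$$O=\{p\notin F:(u,p)\in D\},\qquad I=\{q\notin F:(q,v)\in D\}$$

has at least $(N-1)/2-(|F|-1)\ge 0.4N$ elements.

Consider the vectors $s=\mathbf 1_O-\frac12\mathbf 1$ and $t=\mathbf 1_I-\frac12\mathbf 1$. Since $g$ is skew-symmetric and $g\mathbf 1=0$,

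$$\sum_{p\in O,\,q\in I}g_{pq}=s^\top g\,t=\tfrac12(s-t)^\top g\,(s+t).$$

The vectors $s-t$ and $s+t$ have entries in $\{0,\pm1\}$ and disjoint supports. The last expression is thus at least $-N^2/8$. The number of arcs of $D$ from $O$ to $I$ is therefore at least

$$\frac12\left(|O||I|-N-\frac{N^2}8\right)\ge\frac{0.16-0.0125\cdot 0.2-0.125}{2}\,N^2=0.01625\,N^2\ge\frac{N^2}{64},$$

where we used $N\le N^2/400$. □

For $N\ge400$, set $k=\lfloor N/40\rfloor$, so that $N/k<44$. Choose uniformly at random a sequence $e_1,\dots,e_k$ of vertex-disjoint arcs of the complete digraph, and let

$$S=\sum_{s=1}^k b_{e_s}^+,\qquad \|S\|_d=(\mathbb E\,S^d)^{1/d}.$$

The following is the main step of the paper.

**Lemma 6** *If $b$ is centred and $N\ge400$, then $\|S\|_d\le9\rho$.*

Proof

*Step 1: discarding small terms.* Call a sequence $\mathbf e=(e_1,\dots,e_j)$ of vertex-disjoint arcs *admissible* if $b(\mathbf e)>0$ and $b_{e_s}\ge8b(\mathbf e)/N$ for all $s$. For $1\le j\le k$, let

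$$\mu_j=\frac1{N(N-1)\cdots(N-2j+1)}\sum_{\mathbf e}b(\mathbf e)^d,$$

the sum being over the admissible sequences of length $j$.

If $S>0$, keep those arcs of the random sequence for which $b_{e_s}\ge8S/N$. The others contribute at most $8kS/N\le S/5$ to $S$. The subsequence $\mathbf e$ which is kept satisfies $4S/5\le b(\mathbf e)\le S$, and so it is admissible. Summing over its possible sets of positions,

$$\mathbb E\,S^d\le\left(\frac54\right)^d\sum_{j=1}^k\binom kj\mu_j.\tag{6}$$

*Step 2: closing a cycle.* Fix $j$ and an admissible sequence $\mathbf e$ with $e_s=(u_s,v_s)$, and put $u_{j+1}=u_1$. Since $4j\le N/10$, we may apply Lemma 5 successively to the pairs $v_s,u_{s+1}$, taking for $F$ the set of all vertices already used. We obtain at least $(N^2/64)^j$ sequences of distinct vertices

$$\sigma=(u_1,v_1,p_1,q_1,\ u_2,v_2,p_2,q_2,\ \dots,\ u_j,v_j,p_j,q_j),$$

each of which, closed by the arc $(q_j,u_1)$, is a cycle of $D$. Observe that $\sigma$ determines $\mathbf e$.

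*Step 3: placing the cycle.* Let $\eta=b(\mathbf e)/N$. Let $Q_\sigma$ be the set of heights $z$ of the vertices of $\sigma$, modulo constants, such that

- the increment of $z$ along $e_s$ lies in $(b_{e_s}-\eta,\ b_{e_s})$, for $s=1,\dots,j$;
- the increment of $z$ along each of the other $3j-1$ arcs of the path from $u_1$ to $q_j$ lies in $(-\eta,0)$.

This is a box of volume $\eta^{4j-1}$. On it, the total climb satisfies

$$L(z):=z_{q_j}-z_{u_1}>b(\mathbf e)-4j\eta\ge0.9\,b(\mathbf e).\tag{7}$$

Split $\sigma$ into the blocks

$$(u_1),\ (v_1,p_1,q_1,u_2),\ \dots,\ (v_{j-1},p_{j-1},q_{j-1},u_j),\ (v_j,p_j,q_j).$$

Within a block $z$ is strictly decreasing and varies by less than $3\eta$. From the last vertex of a block to the first of the next it increases by more than $7\eta$, by admissibility. Hence each block lies entirely above the preceding one. The ranking of the $4j$ positions of $\sigma$ by height is thus the same for all $\mathbf e$, $\sigma$ and $z$.

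*Step 4: placing the other vertices.* For $0<\theta\le1$, let $\Omega(\sigma,\theta)$ be the set of those $y$ whose restriction to $\sigma$ lies in $\theta Q_\sigma$, and such that $y_i$ lies between $y_{u_1}+b_{u_1i}$ and $y_{q_j}+b_{q_ji}$ for each $i\notin\sigma$.

For such $y$, each arc $e_s$ climbs by less than $b_{e_s}$. The other arcs of the cycle, including $(q_j,u_1)$, descend and belong to $D$. Thus $G(y)$ contains the cycle, and $\Omega(\sigma,\theta)\subseteq\mathcal E(A)$ by Lemma 4. Moreover,

$$\operatorname{vol}\Omega(\sigma,\theta)=\int_{Q_\sigma}\theta^{4j-1}\prod_{i\notin\sigma}\big|\theta L(z)+b_{q_ji}-b_{u_1i}\big|\,dz.$$

The integrand is the absolute value of a polynomial in $\theta$ of degree $d$, with leading coefficient $L(z)^{N-4j}$. By (3) and (7),

$$\int_0^1\operatorname{vol}\Omega(\sigma,\theta)\,d\theta\ge4^{-d}\,0.9^{N-4j}\,N^{1-4j}\,b(\mathbf e)^d.\tag{8}$$

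*Step 5: bounding the overlap.* Keep $j$ and $\theta$ fixed, and let $\mathbf e$ and $\sigma$ vary. If $y\in\Omega(\sigma,\theta)$ and the *set* of vertices of $\sigma$ is known, then, by Step 3, $\sigma$ is recovered by sorting their heights. Hence $y$ belongs to at most $\binom N{4j}$ of these sets, and

$$\sum_\sigma\operatorname{vol}\Omega(\sigma,\theta)\le\binom N{4j}V.$$

Integrate in $\theta$, and use (8), Step 2 and $N(N-1)\cdots(N-2j+1)\ge(0.9N)^{2j}$. This yields

$$\binom N{4j}V\ \ge\ \left(\frac{N^2}{64}\right)^j(0.9N)^{2j}\,4^{-d}\,0.9^{N-4j}\,N^{1-4j}\,\mu_j\ \ge\ \frac N{64^j}\left(\frac9{40}\right)^d\mu_j.$$

Now $\binom N{4j}\le(10e)^{N/10}$ and $\sum_j\binom kj64^j\le65^{N/40}$, while $(10e)^{1/10}\,65^{1/40}<1.6$. Substituting in (6),

$$\mathbb E\,S^d\le\left(\frac{50}9\right)^d\frac{1.6^N}N\,V\le\left(\frac{80}9\right)^dV,$$

which gives the result. □

**Theorem 7** *For every positive reciprocal matrix $A$ of order $N\ge3$,*

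$$\frac{\nu(A)}{400}\le\rho(A)\le\nu(A).$$

Proof

By Lemma 2, only the first inequality for $N\ge400$ remains to be shown. Assume that $b$ is centred. Let $H$ be the cycle defined by a uniformly random ordering of the vertices, and number its arcs modulo $N$. Let $S_r$ be the sum of the $b_e^+$ over the arcs numbered $r,r+2,\dots,r+2k-2$. Each $S_r$ has the distribution of $S$, and each arc is counted in exactly $k$ of these sums. Hence $b(H)^+\le\frac1k\sum_{r=1}^NS_r$. By Minkowski's inequality and Lemma 6,

$$\nu\le\frac Nk\|S\|_d\le44\cdot9\,\rho\le400\rho.\qquad\square$$

Equivalently, when $V>0$, the mean number of Hamiltonian cycles of $G(y)$ over the efficient set is at most $400^{N-1}$.

The judgments of a group are usually pooled by geometric means, [2]. Since $\nu$ is a seminorm, Theorem 7 and Corollary 3 limit the effect of this operation on the efficient set.

**Corollary 8** *Let $A$ be the entrywise weighted geometric mean of positive reciprocal matrices $A_1,\dots,A_m$, with weights $\lambda_r\ge0$, $\sum_r\lambda_r=1$. Then*

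$$\rho(A)\le400\sum_r\lambda_r\,\rho(A_r).$$

*If $N\le4$, the factor $400$ may be omitted.*

**Remark 9** *We do not know whether the factor may be omitted for all $N$, that is, whether $\rho$ is itself a seminorm as a function of $b$.*

## 3 A convex program for the volume

The definition of $\nu$ involves $(N-1)!$ terms, so we now look for a tractable substitute. For a doubly stochastic $N\times N$ matrix $P=(p_{ij})$ and a real matrix $W$, write

$$K(P)=\sum_{i,j}p_{ij}\log(Np_{ij}),\qquad\langle P,W\rangle=\sum_{i,j}p_{ij}w_{ij},$$

with $0\log0=0$. The function $K$ is convex and nonnegative, and it vanishes at the matrix $U$ with all entries $1/N$. Let $\Phi(W)$ be the optimal value of the problem

$$\begin{array}{ll}\max&\langle P,W\rangle\\ \text{s.t.}&K(P)\le N\\&P\text{ doubly stochastic.}\end{array}\tag{9}$$

The feasible set is closed under transposition, so $\Phi(b)$ is also the maximum of $\sum p_{ij}\log a_{ij}$ on it. Centring does not change $\Phi(b)$. We write $b^+$ for the matrix $(b_{ij}^+)$.

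Small orders will be handled by means of the worst triad,

$$\tau=\max_{i,j,l}\,(b_{ij}+b_{jl}+b_{li}),$$

which is a monotone transform of Koczkodaj's inconsistency index, [15].

**Lemma 10** *One has $\rho\ge\tau/4$. In particular, $V(A)=0$ iff $A$ is consistent.*

Proof

Suppose that $\tau=b_{12}+b_{23}+b_{31}>0$. Take $y_1=0$ and $y_2=b_{12}-r$, with $0\le r\le\tau$. Then $G(y)$ contains the cycle $1\to2\to3\to1$ for $y_3$ in an interval of length $\tau-r$. Lemma 4, with $u=1$ and $v=2$, gives for each $i>3$ an interval of length $|r-\alpha_i|$, where $\alpha_i$ does not depend on $y$. By (3),

$$V\ge\int_0^\tau(\tau-r)\prod_{i>3}|r-\alpha_i|\,dr\ge4^{1-d}\tau^d.$$

If $\tau=0$, then $A$ is consistent, $h=0$ and $V=0$. □

The next lemma adapts the usual entropy bound for permanents; compare the scaling bounds of [16].

**Lemma 11** *Let $\langle U,W\rangle\ge0$, and let $t>0$ satisfy $t\ge\Phi(W)$. Then*

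$$\left(\frac tN\right)^d\sum_H\exp\big(N\,W(H)/t\big)\le(8t)^d.$$

Proof

Put $\lambda=N/t$. We claim that every doubly stochastic $P$ satisfies

$$\lambda\langle P,W\rangle-K(P)\le N.\tag{10}$$

This is clear if $K(P)\le N$. Otherwise, let $\theta=N/K(P)$. By convexity $\theta P+(1-\theta)U$ is feasible for (9). Hence $\theta\langle P,W\rangle\le t$, that is, $\lambda\langle P,W\rangle\le K(P)$.

Now choose $H$ at random with probability proportional to $e^{\lambda W(H)}$, and let $p_{ij}$ be the probability that $(i,j)\in H$. The matrix $P$ is doubly stochastic. Since $H$ is determined by the successors of the vertices, its entropy is at most $-\sum p_{ij}\log p_{ij}=N\log N-K(P)$. Therefore, by (10),

$$\log\sum_He^{\lambda W(H)}=\lambda\langle P,W\rangle+\operatorname{Ent}(H)\le N\log N+N.$$

The result follows because $Ne^N\le8^{N-1}$ for $N\ge3$. □

For the opposite estimate we use a standard consequence of the log-sum inequality, e.g. [8]. If a probability distribution has relative entropy at most $\kappa$ with respect to a second one, and an event has probabilities $\alpha>0$ and $\alpha'$ under the first and the second, then

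$$\alpha\log(1/\alpha')\le\kappa+\log2.\tag{11}$$

**Lemma 12** *Let $b$ be centred. Then $\Phi(b^+)\le1250\rho$ if $N\ge400$, and $\Phi(b^+)\le2N^2\rho$ for every $N\ge 3$.*

Proof

Comparing $0$ with the vector $y_i=b_{1i}$ in (4), we find

$$\Phi(b^+)\le\sum_{i<j}|b_{ij}|\le\sum_{i<j}|b_{1i}+b_{ij}+b_{j1}|\le N^2\tau/2.$$

The second assertion thus follows from Lemma 10.

Let $N\ge400$, let $P$ attain $\Phi(b^+)$, and put $m=k\,\Phi(b^+)/N$. We may assume $m>0$. It suffices to show that

$$\|S\|_d\ge0.32\,m,\tag{12}$$

since Lemma 6 then gives $\Phi(b^+)\le44\cdot9\rho/0.32\le1250\rho$.

If some $b_{ij}\ge m$, then $S\ge m$ with probability at least $N^{-2}$. Hence $\|S\|_d\ge N^{-2/d}m\ge0.9m$.

Suppose then that all $b_{ij}<m$. Draw ordered pairs $f_1,\dots,f_k$ independently, the pair $(i,j)$ having probability $p_{ij}/N$. Call $f_s$ *isolated* if its two ends are distinct and occur in no other $f_r$. Let $T$ be the sum of the $b_{f_s}^+$ over the isolated pairs.

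Each end of each pair is uniformly distributed. Hence, given that $f_s=(i,j)$ with $i\ne j$, it is isolated with probability at least $1-4k/N\ge0.9$. Since $b_{ii}=0$, we obtain

$$\mathbb E\,T\ge0.9m,\qquad\mathbb E\,T^2\le\mathbb E\Big(\sum_sb_{f_s}^+\Big)^2\le m^2+m\max_{i,j} b_{ij}\le2m^2.$$

Let $\alpha$ be the probability that $T\ge0.4m$. By the Cauchy–Schwarz inequality, $0.9m\le0.4m+\sqrt{2m^2\alpha}$, so $\alpha\ge1/8$.

Let $\alpha'$ be the probability of the same event when the pairs are drawn independently and uniformly from all $N^2$ pairs. The relative entropy of the first distribution with respect to this one is $kK(P)/N\le k$. By (11), $\alpha'\ge e^{-8(k+1)}$.

Under the uniform distribution, and given the positions of the isolated pairs, these pairs form a uniformly random sequence of at most $k$ vertex-disjoint arcs, by invariance under relabelling. Hence $S\ge0.4m$ with probability at least $\alpha'$. Finally, $8(k+1)/d\le88/399$, and so

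$$\|S\|_d\ge0.4\,m\,e^{-88/399}\ge0.32\,m.$$

This proves (12). □

**Theorem 13** *For every positive reciprocal matrix $A$ of order $N\ge3$,*

$$\frac{\Phi(b)}{1600}\le\rho(A)\le8\,\Phi(b).$$

Proof

Let $t>\Phi(b)$. Since $(s^+)^d/d!\le e^s$ for all real $s$, Lemma 11 gives

$$\nu^d\le\left(\frac tN\right)^d\sum_He^{Nb(H)/t}\le(8t)^d.$$

Letting $t$ decrease to $\Phi(b)$, we get the upper bound.

For the lower bound with $N\ge400$, centre $b$ and use $\Phi(b)\le\Phi(b^+)$ and Lemma 12. For $N<400$, every doubly stochastic $P$ satisfies

$$\langle P,b\rangle=\sum_{i,j}p_{ij}(b_{1i}+b_{ij}+b_{j1})\le N\tau\le1600\rho,$$

by Lemma 10. □

For rational $A$, the convex program (9) can be solved with additive error $\varepsilon$ in time polynomial in the size of $A$ and in $\log(1/\varepsilon)$, see e.g. [13]. Since $\Phi(b)\ge\tau/32$, and a nonzero $\tau$ is at least exponentially small in the size of $A$, we obtain the following

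**Corollary 14** *For rational $A$, the radius $\rho(A)$ can be approximated within an absolute constant factor in deterministic polynomial time.*

We close this section by relating $\rho$ to the disagreement between efficient vectors. Let

$$\|y\|=\max_iy_i-\min_iy_i.$$

Then $\exp\|\log x-\log x'\|$ is the largest factor by which $x$ and $x'$ disagree on the ratio of two weights.

**Theorem 15** *There is an absolute constant $C$ with the following property. Let $A$ be inconsistent, let $y^*$ solve (4), and let $y$ be uniformly distributed in $\mathcal E(A)$. Then*

1. *$\|y-y^*\|>C\rho$ with probability at most $2^{-N}$;*
2. *for any fixed $y^0$ and $\theta>0$, $\|y-y^0\|\le\theta\rho$ with probability at most $N\theta^{N-1}$.*

Proof

Splitting the ball $\{\|y\|\le r\}$ according to the smallest coordinate gives $N$ cubes of side $r$. Its volume is thus $Nr^d$, and Part 2 follows.

For Part 1, centre $b$ at $y^*$. By Lemma 12, there is an absolute constant $C_1\ge1$ such that $t:=C_1\rho\ge\Phi(b^+)$. Put $\lambda=N/t$. If $y\in\Delta_H$, following $H$ from the lowest vertex to the highest shows that $\|y\|\le b^+(H)$. Moreover, by (2),

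$$\operatorname{vol}\Delta_H\le b^+(H)^d/d!\le(2/\lambda)^de^{\lambda b^+(H)/2}.$$

Hence, by (1) and Lemma 11, the points of $\mathcal E(A)$ with $\|y\|>R$ have volume at most

$$\left(\frac2\lambda\right)^d\sum_{H:\,b^+(H)>R}e^{\lambda b^+(H)/2}\le\left(\frac2\lambda\right)^de^{-\lambda R/2}\sum_He^{\lambda b^+(H)}\le(16C_1)^d\,e^{-\lambda R/2}\,V.$$

For $R=2C_1\log(32C_1)\,\rho$ this is at most $2^{-N}V$. □

## 4 A constant factor is unavoidable

One might hope that $\rho/\nu$ tends to one, uniformly in $A$, as $N$ grows. This is not so: the mean number of Hamiltonian cycles over the efficient set can be exponentially large.

**Theorem 16** *There is $\gamma<1$ such that, for every sufficiently large $N$, some inconsistent reciprocal matrix of order $N$ with entries in $\{\frac12,1,2\}$ satisfies $\rho\le\gamma\nu$.*

Proof

Both $\rho$ and $\nu$ are positively homogeneous in $b$, so we may work with $b_{ij}=\pm1$ for $i\ne j$. All such matrices are inconsistent, since their triad sums are odd. Choose the signs for $i<j$ independently and uniformly. For fixed $y$, the arc $(i,j)$ is in $G(y)$ with probability $\varphi(y_j-y_i)$, where $\varphi$ equals $1$ on $(-\infty,-1]$, $\frac12$ on $(-1,1]$, and $0$ on $(1,\infty)$.

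We have $\nu^d=\sum_H\operatorname{vol}\Delta_H$ and $V=\sum_H\int_{\Delta_H}dy/c(y)$. In each sum all terms have the same expectation. Consider the cycle $H_0=(1,2,\dots,N)$, and the increments $\xi_i=y_{i+1}-y_i$ for $i\le d$, and $\xi_N=-\sum_{i\le d}\xi_i$. Then

$$\mathbb E\,\nu^d=d!\int\prod_{i=1}^N\varphi(\xi_i)\,d\xi_1\cdots d\xi_d.$$

Let $m=\lfloor d/4\rfloor$, and divide the first $4m$ arcs of $H_0$ into $m$ groups of four consecutive arcs. Let $\chi_r=1$ if the four increments of group $r$ lie in $[-\frac13,\frac13]$, and $\chi_r=0$ otherwise. A group with vertices $i,\dots,i+4$ can be replaced by the detour

$$i\to i+3\to i+1\to i+2\to i+4,$$

which needs three arcs outside $H_0$. If $\chi_r=1$, they are all present with probability at least $1/8$, independently of the arcs of $H_0$ and of the other detours. When $H_0\subseteq G(y)$, any subset of the available detours gives a Hamiltonian cycle. Hence

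$$\mathbb E\,V\le d!\int\prod_{i=1}^N\varphi(\xi_i)\prod_{r=1}^m\left(1-\frac{\chi_r}{16}\right)d\xi_1\cdots d\xi_d.$$

For $\lambda>0$, let $f$ be the probability density proportional to $\varphi(\xi)e^{\lambda\xi}$. Its mean tends to $-\infty$ as $\lambda\to0$ and to $1$ as $\lambda\to\infty$, so we may fix $\lambda$ making it zero. Since $\sum\xi_i=0$, replacing $\varphi$ by $f$ multiplies both integrals by the same constant. Bounding $f(\xi_N)$ by $\sup f$ in the second one, we obtain

$$\frac{\mathbb E\,V}{\mathbb E\,\nu^d}\le\frac{\sup f}{f^{*N}(0)}\left(1-\frac\kappa{16}\right)^m,\qquad\kappa=\left(\int_{-1/3}^{1/3}f\right)^4>0,$$

where $f^{*N}$ is the $N$-fold convolution of $f$. For a bounded density with mean zero and finite variance, the local limit theorem, e.g. [18, Chapter VII], asserts that $\sqrt N f^{*N}(0)$ has a positive limit. Hence $\mathbb E\,V\le\gamma^d\,\mathbb E\,\nu^d$ for some $\gamma<1$ and all large $N$, and some choice of signs gives $V\le\gamma^d\nu^d$. □

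Corollary 14 cannot be improved to an approximation scheme either, unless P = NP. We use the following consequence of [17] and the PCP theorem: for some $\delta>0$ it is NP-hard to approximate, within the factor $1+\delta$, the optimal value of the symmetric travelling salesman problem with distances $1$ and $2$.

**Theorem 17** *There is $\varepsilon>0$ such that approximating $\rho(A)$ within the factor $1+\varepsilon$ is NP-hard, even for reciprocal matrices with entries in $\{\frac12,1,2\}$.*

Proof

Take an instance with $n$ cities, and let $\Gamma$ be the graph of the pairs at distance $1$. Let $\ell$ be the largest number of edges in a system of vertex-disjoint paths of $\Gamma$. The optimal tour has length $2n-\ell$ or $2n-\ell-1$, and this length is at least $n$.

Form a digraph $\Gamma'$ with two vertices $v',v''$ and an arc $(v',v'')$ for each city $v$, and with arcs $(u'',v')$ and $(v'',u')$ for each edge $uv$ of $\Gamma$. It has no pair of opposite arcs.

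The largest number of arcs in a system of vertex-disjoint directed paths of $\Gamma'$ is $n+\ell$. Indeed, this number is clearly attained. Conversely, if a system misses $(v',v'')$, then no arc of it leaves $v'$ or enters $v''$. Add $(v',v'')$ and, if a cycle appears, delete from the cycle an arc coming from an edge of $\Gamma$. Repeating this, we reach a system which is no smaller and contains all the arcs $(v',v'')$. Contracting them gives a system of paths of $\Gamma$.

Add $n^2$ *neutral* vertices, so that $N=n^2+2n$. Let $b_{ij}=\log2$ on the arcs of $\Gamma'$, $b_{ij}=-\log2$ on their reverses, and $b_{ij}=0$ otherwise. The arcs of $\Gamma'$ used by a Hamiltonian cycle form a system of paths, so $h\le(n+\ell)\log2$.

Take an optimal system containing all the arcs $(v',v'')$. It has at most $n$ paths. Concatenate them, with one neutral vertex between consecutive paths, and close the cycle through the remaining neutral vertices, of which there are at least $N-3n$. This cycle shows that $h=(n+\ell)\log2$.

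Every ordering of the final run of neutral vertices gives a cycle $H$ with $b(H)=h$. On $\Delta_H$ the heights are nonincreasing along that run, so these simplices have disjoint interiors. By (2) and Lemma 2,

$$h^d\ge V\ge\frac{(N-3n)!}{d!}\,h^d\ge N^{-3n}h^d.$$

Since $N^{3n/d}\to1$ as $n\to\infty$, an approximation of $\rho$ within the factor $1+\varepsilon$ determines $\ell$, and hence the optimal tour length, with additive error at most $(2\varepsilon+o(1))n$. For $\varepsilon$ small enough, this approximates the tour length within the factor $1+\delta$ for all large $n$. □

## 5 Two examples

Consider first the matrix for which the eigenvector is shown in [3] to be inefficient,

$$A=\begin{pmatrix}1&2&6&2\\ \frac12&1&4&3\\ \frac16&\frac14&1&\frac12\\ \frac12&\frac13&2&1\end{pmatrix}.$$

Its products along the cycles $(1,2,3,4)$, $(1,2,4,3)$ and $(1,3,2,4)$ are $2$, $2$ and $9/4$. By Corollary 3,

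$$V(A)=\frac{2(\log2)^3+(\log\frac94)^3}6\approx0.200,\qquad\rho(A)\approx0.585.$$

The second example shows that, for large $N$, the position of the errors matters more than their number. Let $\varepsilon>0$ and $1\le r<N/2$. Suppose that every row of $b$ has $r$ entries equal to $\varepsilon$, $r$ entries equal to $-\varepsilon$, and zeros elsewhere. We claim that

$$\log2\ \le\ \Phi(b)\,\frac{\log(N/r)}{\varepsilon N}\ \le\ 1+\log2.\tag{13}$$

For the lower bound, let $R$ have entries $1/r$ where $b$ is positive, and zeros elsewhere. It is doubly stochastic, with $K(R)=N\log(N/r)$. Hence, for $\theta=\log2/\log(N/r)$, the matrix $\theta R+(1-\theta)U$ is feasible for (9), and its value is $\theta\varepsilon N$. For the upper bound, suppose that a feasible $P$ puts total mass $\alpha N$ on the positive entries of $b$. Then $\langle P,b\rangle\le\alpha\varepsilon N$, while (11), applied to $P/N$ and $U/N$, gives $\alpha\log(N/r)\le1+\log2$.

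By (13) and Theorem 13, $\rho$ is of order $\varepsilon N/\log(N/r)$, with absolute constants. Thus $N$ errors of size $\varepsilon$ along a Hamiltonian cycle already give a radius of order $\varepsilon N/\log N$. Errors of that size in all the judgments give at most $\varepsilon N$, by Lemma 2. In contrast, $N-1$ such errors involving a single alternative give $\rho\le h\le2\varepsilon$.

With the errors along a Hamiltonian cycle $H$, two vertices of $\Delta_H$ are at distance $b(H)=\varepsilon N$. Yet, by Theorem 15, all but a fraction $2^{-N}$ of the efficient set lies within distance $O(\varepsilon N/\log N)$ of one point. The extreme ratios described in [11, 12] may therefore overstate the typical disagreement between efficient vectors, on the logarithmic scale, by a factor of order $\log N$.
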